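\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,tikz}

\def\dimo{\noindent\mbox{\sc proof: }}
\def\eproof{\hspace*{\fill}$\Box$\vspace{10pt}}
\newtheorem{defin}{\bf Definition}[section]
\newtheorem{theo}[defin]{Theorem}
\newtheorem{prop}[defin]{Proposition}
\newtheorem{lemma}[defin]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ed}{\operatorname{ed}}

\title{\sc When almost every anonymous, strategy-proof binary social choice is simple majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A society of $n$ members chooses between two alternatives. Each member supports one of them or reports one of $\tau$ forms of indifference. We ask how large a majority a typical anonymous, strategy-proof social choice function can overrule, all such functions being counted equally. For $\tau=1$ the geometric representation of Basile, Rao and Bhaskara Rao gives a margin of order $\sqrt n$. We show that, as $\tau\to\infty$, there is instead a sequence of sharp thresholds. Almost every function is simple majority, apart from the treatment of ties, until $n$ reaches about $0.443\,\tau$, and the transition takes a bounded number of voters. Margins of two are respected until $n\sim\tau4^\tau/\ee$. For each fixed $j\ge3$, margins of $j$ are respected until $\log_2n\sim\frac{j^j}{j!\,(j-1)^{j-1}}\,\tau^{j-1}$. We also find the first two terms of the logarithm of the number of these functions, as $\tau\to\infty$ and uniformly in $n$.
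\end{abstract}

\noindent AMS Subject Classification: 91B14, 05A16, 60C05

\section{Introduction}

Consider a society $V$ of $n$ members that must adopt either $a$ or $b$. A member may be for $a$, for $b$, or indifferent, and there is often more than one way of being indifferent. This happens, in particular, when members report weak orders over a list of $p$ alternatives of which only $a$ and $b$ can be implemented, as in \cite{BBM,char}. For $p=2,3,4,5,6,\dots$ the number of weak orders that tie $a$ with $b$ is $1,3,13,75,541,\dots$. We write $\tau$ for the number of forms of indifference, and $\Phi(n,\tau)$ for the set of anonymous, strategy-proof social choice functions (scfs) with values in $\{a,b\}$.

May \cite{May} singles out simple majority with the help of neutrality. In $\Phi(n,\tau)$ nothing requires $a$ and $b$ to be treated alike, and even a unanimous society can be overruled. Let the {\it bias} $\beta(\phi)$ be the largest difference between the numbers of supporters of the two alternatives at a profile where $\phi$ selects the less supported one. If there is no such profile we set $\beta(\phi)=0$, and $\phi$ is simple majority with some way of breaking ties. Our question is:
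\begin{center}
{\it how large is the bias of a typical anonymous, strategy-proof scf?}
\end{center}

For $\tau=1$ the answer can be read from the work of Basile, Rao and Bhaskara Rao \cite{geo}. They describe each scf by an $\{a,b\}$-list $(q_1,q_2,\dots)$, which records alternating groups of horizontal and vertical segments filling a triangular grid. Draw the list as a walk with $q_1$ steps down, $q_2$ steps up, and so on. The bias is the greatest distance of the walk from zero, minus one. Figure 1 shows their example $(5,3,2,6,1,4)$, of bias $4$.
$$
\begin{tikzpicture}[scale=0.3]
\draw[help lines] (0,-5) grid (21,5);
\draw (0,0)--(21,0);
\draw[ultra thick,magenta] (0,0)--(5,-5) (8,-2)--(10,-4) (16,2)--(17,1);
\draw[ultra thick,blue] (5,-5)--(8,-2) (10,-4)--(16,2) (17,1)--(21,5);
\node[left] at (0,0) {\scriptsize $0$};
\node[left] at (0,5) {\scriptsize $5$};
\node[left] at (0,-5) {\scriptsize $-5$};
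\node[below] at (10.5,-5.5) {\scriptsize Figure 1};
\end{tikzpicture}
$$
A uniformly chosen list is a simple random walk, so the typical bias has order $\sqrt n$.

More forms of indifference give the designer more ways to depart from majority. Nevertheless, when $\tau$ is large the departures become exceptional. The walk is replaced by a surface of dimension $\tau$, and every departure from majority uses up some of the freedom to break ties. Our main result locates the population sizes at which departures return. Let $z_0\approx0.4128$ be the unique solution in $(0,1)$ of
$$\frac{2-z}{4(1-z)}=z^{\,z/((1-z)(2-z))},\qquad\mbox{and let}\quad \gamma=\frac{z_0}{(1-z_0)(2-z_0)}\approx0.443.$$

\begin{theo}\label{main}
Let $\tau\to\infty$, let $n=n(\tau)\ge1$ be arbitrary, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Put $n_1=\gamma\tau+\frac{\ln\tau}{2\ln(1/z_0)}$. The share of simple majority rules in $\Phi(n,\tau)$ tends to $1$ if $n-n_1\to-\infty$, and to $0$ if $n-n_1\to+\infty$.
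\item The share of scfs with $\beta<2$ tends to $1$ if $n\le(1-\varepsilon)\tau4^\tau/\ee$, and to $0$ if $n\ge(1+\varepsilon)\tau4^\tau/\ee$.
\item Fix $j\ge3$ and put $\theta_j=\frac{j^j}{j!\,(j-1)^{j-1}}$. The share of scfs with $\beta<j$ tends to $1$ if $\log_2n\le(1-\varepsilon)\theta_j\tau^{j-1}$, and to $0$ if $\log_2n\ge(1+\varepsilon)\theta_j\tau^{j-1}$.
\end{enumerate}
\end{theo}

Below the first threshold, then, anonymity and strategy-proofness alone give simple majority in almost all cases. The theorem is asymptotic in $\tau$ and says nothing about any particular small value of $\tau$.

\bigskip
{\bf Comparison with previous literature.} For $\tau=1$ the class has $2^{n+1}$ elements and is represented in \cite{LP,quota,geo}; see also \cite{FZ}. For general $\tau$, Section 4 of \cite{char} identifies its elements with the antichains of a poset. We know of no earlier result on its typical element, or on its asymptotic size for large $\tau$.

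The surfaces we meet are random graph homomorphisms into $\mathbb Z$, introduced in \cite{BHM}. Their flatness was proved for the Hamming cube by Kahn \cite{Kahn} and Galvin \cite{Galvin}, and recently for weak expanders by Dong and Park \cite{DP}. Jenssen and Keevash \cite{JK} give precise asymptotics on tori of fixed side, and \cite{BYY} contains a sharp transition for a family of thickened cycles. The closest work is Peled's \cite{Peled}, on tori of high dimension $d$ and arbitrary even side. For suitable zero boundary conditions he bounds the probability that a height exceeds $j$ by $\exp(-c\,{\rm Vol}(j)/\log^2d)$, where ${\rm Vol}(j)$ is the volume of a ball of radius $j$.

These results do not cover our domain, a simplex with one fixed face and $\tau$ free faces. Moreover, Theorem \ref{main} needs the exact exponent, and we determine the corresponding probability up to a factor $1+o(1)$, uniformly in $n$. Several tools are borrowed. Our approximation of contours follows the method of Sapozhenko \cite{Sap} and Galvin and Kahn \cite{GK}, in the form given by Feldheim and Spinka \cite{FS}. The shift with flips, and the division into two cases in Proposition \ref{long}, are adapted from \cite{Peled}. The added ingredients are a pair of shifts that handle the free faces, and an exact analysis of small deviations.

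\bigskip
Section \ref{basic} turns scfs into height functions. Section \ref{typical} states three estimates that hold uniformly in $n$, and Section \ref{thresholds} derives Theorem \ref{main} from the second of them. The estimates are proved in the Appendix.

\section{Basic notions, notation}\label{basic}

Let $\cal R$ be a set of weak orders on a set of alternatives containing $a$ and $b$. We assume that $\cal R$ has at least one element with $a\succ b$, at least one with $b\succ a$, and exactly $\tau\ge1$ with $a\sim b$. A scf is a map $\phi:{\cal R}^V\to\{a,b\}$.

\begin{defin}
A scf is {\bf anonymous} if permuting the voters never changes its value. It is {\bf strategy-proof} if no voter, at any profile, can obtain an alternative she strictly prefers by changing her own report.
\end{defin}

Let $X=\mathbb N_0^\tau$, with unit vectors $e_1,\dots,e_\tau$, and put $|x|=\sum_ix_i$ and $\Delta=\{x\in X:|x|\le n\}$. The {\it tally} of a profile is $(k,m,x)$, where $k$ voters prefer $a$ to $b$, $m$ prefer $b$ to $a$, and $x_i$ report the $i$th form of indifference. Its {\it margin} is $k-m$. The following is known (compare \cite{BBM,char}).

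\begin{prop}\label{mono}
A scf belongs to $\Phi(n,\tau)$ if and only if it depends only on the tally and the outcome $a$ is preserved whenever one voter moves from $b$ to a form of indifference, or from a form of indifference to $a$.
\end{prop}
\dimo Strategy-proofness says exactly that a voter who prefers one of $a,b$ obtains it by reporting sincerely whenever she can obtain it at all. Hence all reports with $a\succ b$ have the same effect, as do all reports with $b\succ a$, and the two moves preserve $a$. Conversely, if the two moves preserve $a$, so does their composition, and the condition just stated holds. \eproof

We regard $X$ as a graph, with an edge between $x$ and $x+e_i$ for all $x$ and $i$.

\begin{defin}
A {\bf height function} is a map $h:X\to\mathbb Z$ that changes by exactly one along every edge and satisfies $h(x)=n+1-|x|$ outside $\Delta$. The set of height functions is denoted by $\Omega$.
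\end{defin}

In particular $h=0$ where $|x|=n+1$; the values further out are only a convenience. We call $x$ {\it even} or {\it odd} according to the parity of $n+1-|x|$, which is also the parity of $h(x)$. Changing the sign of $h$ on $\Delta$ is a bijection of $\Omega$.

\begin{theo}\label{height}
The rule ``select $a$ if and only if $k-m>h(x)$'' defines a bijection $h\mapsto\phi_h$ from $\Omega$ onto $\Phi(n,\tau)$. Moreover $\beta(\phi_h)=\max_\Delta|h|-1$.
\end{theo}
\dimo Let $\phi\in\Phi(n,\tau)$, $x\in\Delta$ and $r=n-|x|$. The possible margins at $x$ are $-r,-r+2,\dots,r$. By Proposition \ref{mono} there is a unique $h(x)\in\{-r-1,-r+1,\dots,r+1\}$ such that $a$ is selected exactly at the margins above $h(x)$. If $r=0$, then $h(x)=\pm1$, as required. If $r\ge1$ and $y=x+e_i$, the two moves of Proposition \ref{mono} say that
$$\mu-1>h(x)\ \Rightarrow\ \mu>h(y)\ \Rightarrow\ \mu+1>h(x)$$
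for every possible margin $\mu$ at $y$. This holds if $|h(y)-h(x)|=1$. It fails at the possible margin $\mu=h(y)-1$ if $h(y)\ge h(x)+3$, and at $\mu=h(y)+1$ if $h(y)\le h(x)-3$. Conversely, every $h\in\Omega$ satisfies $|h(x)|\le r+1$ and has the right parity. This gives the bijection. Finally, if $h(x)\ge2$, the largest margin at $x$ at which $b$ is selected is $h(x)-1$, and symmetrically if $h(x)\le-2$. \eproof

For $\tau=1$, the sequence $h(n+1),h(n),\dots,h(0)$ is the walk of Figure 1.

\section{Typical height functions}\label{typical}

Let $\Prob$ be the uniform distribution on $\Omega$, or equivalently on $\Phi(n,\tau)$. For $j\ge1$, the margin $j$ is possible exactly at the points of
$$X_j=\{x\in X:\ |x|\le n-j,\ \ |x|\equiv n-j \pmod 2\}.$$
In particular, $X_1$ is the set of even points of $\Delta$. Let $\nu_j(x)$ be the number of points of $X$ whose distance from $x$ is one of $j,j-2,j-4,\dots$, and put
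$$\lambda_j=\lambda_j(n,\tau)=2\sum_{x\in X_j}2^{-\nu_j(x)}.$$
In the next three theorems $j\ge1$ is fixed and $\tau\to\infty$. All error terms are uniform in $n\ge1$ and in the profile.

\begin{theo}\label{local}
At any profile whose tally $(k,m,x)$ has margin $j$, the share of $\Phi(n,\tau)$ that selects $b$ is
$$\Prob\big(h(x)\ge j+1\big)=\big(1+O(\ee^{-\sqrt\tau})\big)\,2^{-\nu_j(x)}.$$
\end{theo}

\begin{theo}\label{global}
The share of $\Phi(n,\tau)$ with $\beta<j$ is $\ee^{-\lambda_j}+o(1)$.
\end{theo}

\begin{theo}\label{count}
Let $M=\sum_{k=0}^{\lfloor n/2\rfloor}\binom{n-2k+\tau-1}{\tau-1}$ be the number of tallies with margin zero. Then
$$\ln|\Phi(n,\tau)|=M\ln2+\big(1+O(\ee^{-\sqrt\tau})\big)\lambda_1.$$
\end{theo}

Since $\nu_1(x)\ge\tau$, a given majority of one vote is overruled by a share of at most about $2^{-\tau}$ of the scfs, however large the society is. The thresholds arise because the number of tallies at which this could happen grows with $n$.

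\section{The critical sizes of the society}\label{thresholds}

We now prove Theorem \ref{main}. By Theorem \ref{global} we must decide when $\lambda_j$ tends to $0$ and when to $\infty$. Since $\lambda_j(n+2,\tau)\ge\lambda_j(n,\tau)$, it suffices to examine $n$, of either parity, near the claimed thresholds. Write $s=s(x)$ for the number of positive coordinates of $x$.

\medskip
{\it Margin one.} Here $\nu_1(x)=\tau+s$. Let
$$H(z)=\frac12+\frac14(z+z^2+\cdots)=\frac{2-z}{4(1-z)},$$
and let $c_r$ be the coefficient of $z^r$ in $H(z)^\tau$. Then $\lambda_1=2(c_{n-1}+c_{n-3}+\cdots)$.

Put $\Gamma(z)=zH'(z)/H(z)=z/((1-z)(2-z))$. The function $\ln H(z)-\Gamma(z)\ln z$ has derivative $-\Gamma'(z)\ln z>0$ on $(0,1)$, and it goes from $-\ln2$ to $+\infty$. Its unique zero is $z_0$, and $\gamma=\Gamma(z_0)$. Let $\Xi$ be a sum of $\tau$ independent variables with generating function $H(z_0z)/H(z_0)$, each of which has mean $\gamma$. Then
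$$c_r=z_0^{\gamma\tau-r}\Pr(\Xi=r).$$
By the local central limit theorem, $\Pr(\Xi=r)$ is $O(\tau^{-1/2})$ for all $r$, and has exactly this order when $r-\gamma\tau=O(\sqrt\tau)$. Thus, for $|n-n_1|\le\sqrt\tau$, the quantity $\lambda_1$ lies between two positive constant multiples of $\tau^{-1/2}z_0^{\gamma\tau-n}=z_0^{n_1-n}$. This proves assertion 1.

\medskip
{\it Margin two.} Let $x$ have $u=\tau-s$ coordinates equal to $0$ and $w$ equal to $1$. Counting $x$ itself and the other points of the forms $x+e_i+e_l$, $x+e_i-e_l$, $x-e_i-e_l$ gives
$$\nu_2(x)=1+\binom{\tau+1}2+s(\tau-1)+\binom{s+1}2-w=1+2\tau^2-2\tau u+\binom{u+1}2-w.$$
Let $n=\theta\tau4^\tau/\ee$, with $\theta$ bounded away from $0$ and $\infty$. At least $\frac12\binom{n-2}\tau$ points of $X_2$ have $u=0$. At most $\tau^{u+w}\binom n{\tau-u-w}\le\frac{n^\tau}{\tau!}(\tau^2/n)^{u+w}$ have given values of $u$ and $w$. Therefore
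$$\frac12\binom{n-2}\tau4^{-\tau^2}\le\lambda_2\le\frac{n^\tau}{\tau!}\,4^{-\tau^2}\sum_{u\ge0}\Big(\frac{\ee\tau}\theta\Big)^u2^{-\binom{u+1}2}\sum_{w\ge0}\Big(\frac{2\tau^2}n\Big)^w.$$
The sum over $u$ is $\exp(O(\ln^2\tau))$, and the sum over $w$ is bounded. Stirling's formula gives $\ln\lambda_2=\tau\ln\theta+O(\ln^2\tau)$, which proves assertion 2.

\medskip
{\it Margin $j\ge3$.} All but $O(\tau^{j-1})$ of the points counted by $\nu_j(x)$ differ from $x$ by one in each of $j$ distinct coordinates. Hence $\nu_j(x)=(\tau+s)^j/j!+O(\tau^{j-1})$. For $s\ge1$, the number of $x\in X_j$ with $s(x)=s$ lies between $\frac12\binom{n-j}s$ and $2^\tau n^s$; for $s=0$ it is at most one. So, if $\log_2n\sim\theta\tau^{j-1}$ with $\theta>0$,
$$\frac{\log_2\lambda_j}{\tau^j}\longrightarrow\max_{0\le\alpha\le1}\Big[\theta\alpha-\frac{(1+\alpha)^j}{j!}\Big].$$
The limit has the sign of $\theta-\min_{0<\alpha\le1}(1+\alpha)^j/(\alpha\,j!)$. The minimum is attained at $\alpha=1/(j-1)$ and equals $\theta_j$. This proves assertion 3. \eproof

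\section{Appendix: proofs}

Throughout, $\tau$ is sufficiently large, in a way that may depend on $j$ but never on $n$. Degrees in $X$ lie between $\tau$ and $2\tau$, and a ball of radius $r$ has at most $(3\tau)^r$ points. For a finite nonempty $B\subseteq X$, let $N(B)$ be the set of neighbours of its points, $\partial B$ the set of edges with exactly one end in $B$, and $\ed(B)$ the number of edges with both ends in $B$.

The Loomis--Whitney inequality \cite{LW} says that the product of the sizes of the $\tau$ projections of $B$ along the axes is at least $|B|^{\tau-1}$. Their sum is then at least $\tau|B|^{1-1/\tau}$. So at least that many of the $\tau|B|$ pairs $(y,i)$ with $y\in B$ have $y+e_i\notin B$. It follows that
\begin{equation}\label{iso}
|\partial B|\ge\tau|B|^{1-1/\tau},\qquad \ed(B)\le\tau|B|\big(1-|B|^{-1/\tau}\big)\le|B|\ln|B|.
\end{equation}

\subsection{Long contours are rare}

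A {\it contour} is a connected set $W\subseteq\Delta$, with at least two points and with connected complement in $X$, such that every edge of $\partial W$ has its odd end in $W$. A height function {\it fits} $W$ if it equals $1$ at the inner end and $0$ at the outer end of every edge of $\partial W$.

Suppose $h(x)\ge2$. Let $Z$ be the component of $\{h\le0\}$ that contains $X\setminus\Delta$, and let $W(h,x)$ be the component of $X\setminus Z$ that contains $x$. Each of its boundary edges joins a point with $h>0$ to a point of $Z$, and every other component of $X\setminus Z$ is adjacent to $Z$. So $W(h,x)$ is a contour and $h$ fits it. Since $Z$ is connected and infinite,
\begin{equation}\label{witness}
\begin{array}{c}
\mbox{the outer end of each edge of $\partial W(h,x)$ has}\\
\mbox{a neighbour outside $W(h,x)$ at which $h=-1$.}
\end{array}
\end{equation}

\begin{prop}\label{long}
For every $x\in\Delta$ and every integer $L\ge\tau^2$,
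$$\Prob\big(h(x)\ge2,\ |\partial W(h,x)|=L\big)\le\ee^{-L/\tau^2}.$$
\end{prop}

The proof uses two lemmas and the following transformation. Let $\sigma:X\to X$ send each point to one of its neighbours, and edges to edges. If $h$ fits $W$, its {\it shift} is the function equal to $h\circ\sigma-1$ on $W$ and to $h$ elsewhere. This is a height function, because it equals $\pm1$ at the inner ends of $\partial W$.

Call $y\in W$ {\it free} if $\sigma y\notin W$. Free points are odd, and the shift vanishes at every neighbour $z$ of a free point $y$. This is clear if $z\notin W$. If $z\in W$, then $z$ is even, so $\sigma z\in W$; as $\sigma z$ is adjacent to $\sigma y\notin W$, we have $h(\sigma z)=1$. Therefore the values of the shift at the free points can be reset to $\pm1$ arbitrarily, and the result is still in $\Omega$.

\begin{lemma}\label{one}
For every contour $W$, we have $\Prob(h\mbox{ fits }W)\le(3/4)^{|\partial W|/(4\tau)}$.
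\end{lemma}
\dimo Choose $i$ such that at least $|\partial W|/\tau$ boundary edges are parallel to $e_i$. Then $W$ consists of $R\ge|\partial W|/(2\tau)$ maximal segments parallel to $e_i$. Take $\sigma y=y+e_i$. The free points are the upper ends of these segments, so each $h$ that fits $W$ yields $2^R$ functions $h'\in\Omega$.

We bound the number of $h$ that yield a given $h'$. Outside $W$ we have $h=h'$. If $y\in W$ and $y_i\ge1$, then $h(y)=h'(y-e_i)+1$ when $y-e_i\in W$, and $h(y)=1$ otherwise. There remains the set $W_0=\{y\in W:y_i=0\}$, which has at most $R$ points. Cut $W_0$ into maximal segments in a direction other than $e_i$, and pair consecutive points of each segment, starting from the lower end. An unpaired point is an upper end, where $h=1$. For a pair $y,z$, the values $h(y+e_i)$ and $h(z+e_i)$ are known and differ by one. This leaves at most three possibilities for $(h(y),h(z))$, since in the fourth the two values would differ by three.

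So at most $3^{R/2}$ functions $h$ yield $h'$, and the probability is at most $3^{R/2}2^{-R}=(3/4)^{R/2}$. \eproof

Given a contour $W$, call a point {\it firm} if it is even and in $W$, or odd and outside $W$. Call it {\it loose} otherwise. Knowing the type of a point is the same as knowing whether it lies in $W$. By the definition of a contour:
\begin{itemize}
\item all neighbours of a firm point are loose;
\item every loose point has a firm neighbour;
\item $\partial W$ is the set of edges with two loose ends.
\end{itemize}

\begin{lemma}\label{classes}
Let $x\in\Delta$ and $L\ge\tau^2$. The contours $W\ni x$ with $|\partial W|=L$ can be divided into at most $\exp(L\tau^{-11/10})$ classes, each having a set $Q\subseteq X$ and an index $i$ such that:
\begin{itemize}
\item[(a)] $|Q|\le L$, and all contours of the class agree outside $Q$;
\item[(b)] for these contours, every point of $N(Q)\setminus Q$ is loose;
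\item[(c)] no edge parallel to $e_i$ has both ends in $Q$.
\end{itemize}
\end{lemma}
\dimo We record some information about $W$, in four steps. A class consists of the contours with the same record.

\medskip
{\it Step 1: a small set near the boundary.} We use the following property of $X$. If $u,v$ are adjacent, $\xi$ is one of the vectors $\pm e_l$, and $v+\xi\in X\setminus\{u\}$, then $u+\xi$ lies in $X$ and is adjacent to both $u$ and $v+\xi$.

For a loose point $v$, let $\delta(v)$ and $\rho(v)$ be its numbers of loose and firm neighbours. Thus $\sum_v\delta(v)=2L$. If $uv\in\partial W$, each firm neighbour $v+\xi$ of $v$ gives a loose neighbour $u+\xi$ of $u$. Hence
\begin{equation}\label{square}
\rho(v)\le\delta(u),\qquad\mbox{and so}\qquad\delta(u)+\delta(v)\ge\tau.
\end{equation}
Consider the sets of loose points
$$A=\{\delta\ge\tau/2\},\qquad A_1=\{\delta\ge\sqrt\tau\},\qquad A_2=\{\rho<\sqrt\tau\}.$$
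Then $A$ contains an end of every boundary edge, $|A|\le4L/\tau$, $|A_1|\le2L/\sqrt\tau$, and $A_2\subseteq A$.

First take the points of $A$ with at least $\tau/4$ neighbours in $A_1$. Select each point of $A_1$ independently with probability $\tau^{-3/4}$, and add those of the points under consideration that have no selected neighbour. Some outcome gives a set $U_1$ with
$$|U_1|\le2L\tau^{-5/4}+(4L/\tau)\exp(-\tau^{1/4}/4).$$
Next let $v$ be any other point of $A$, and let $w$ be a firm neighbour of $v$. At least $\tau/4$ loose neighbours $v+\xi$ of $v$ are outside $A_1$. For each of them, $w+\xi$ is loose and adjacent to $v+\xi$, so it belongs to $A_2$ by (\ref{square}). Thus $w$ belongs to the set $U_2$ of firm points with at least $\tau/4$ neighbours in $A_2$. Counting edges gives $|U_2|\le4|A_2|/\sqrt\tau\le16L\tau^{-3/2}$.

We record $U=U_1\cup U_2$. It satisfies $|U|\le3L\tau^{-5/4}$, and $S=U\cup N(U)$ contains $A$.

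To count the possible $U$, we first show, by the argument of Tim\'ar \cite{Timar}, that the set $E$ of ends of boundary edges is connected. Otherwise $\partial W$ splits into nonempty parts $\Pi_1,\Pi_2$ such that no unit square has edges in both. Every unit square has an even number of edges in $\partial W$, hence in $\Pi_1$. The same is then true of every cycle, since cycles of $X$ are sums of unit squares modulo $2$. But $W$ and its complement are connected, so some cycle has exactly one edge in $\Pi_1$ and one in $\Pi_2$, a contradiction.

Every point of $E$ is within distance $2$ of $U$, and conversely. So $U$ is connected by jumps of length at most $5$. The first point $x+te_1$ outside $W$ lies in $E$. It has $t\le L$, because the $t$ preceding points lie on different lines parallel to $e_2$, each of which contains a boundary edge. Starting within distance $2$ of this point and going around a spanning tree, we visit all of $U$ in at most $2|U|$ jumps. Hence the number of possible $U$ is at most
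$$L\,(3\tau)^{2+30L\tau^{-5/4}}=\exp\big(O(L\tau^{-5/4}\ln\tau)\big).$$

{\it Step 2: the components of $X\setminus S$.} We have $|S|\le9L\tau^{-1/4}$. Each component of $X\setminus S$ lies inside or outside $W$, and the infinite ones lie outside. By (\ref{iso}), a finite component $C$ has $|\partial C|\ge\frac\tau2\min(|C|,\tau)$. These boundaries have at most $2\tau|S|$ edges in all. So at most $4|S|/\tau$ finite components have $\tau$ or more points, and we record which of them lie in $W$. The smaller components have at most $4|S|$ points in all. Let $Q_0$ be their union with $S$. Then $|Q_0|\le45L\tau^{-1/4}\le L$, and the record determines all types outside $Q_0$.

\medskip
{\it Step 3: lowering degrees.} Start with $Q_1=Q_0$. As long as some firm point of $Q_0$ has at least $\tau^{7/8}$ neighbours in $Q_1$, select one and delete its neighbours, which are loose, from $Q_1$. We record the set of selected points. It is a subset of $Q_0$ of size at most $45L\tau^{-9/8}$, so there are $\exp(O(L\tau^{-9/8}\ln\tau))$ possibilities.

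Now remove from $Q_1$, simultaneously, all points that have at least $\tau^{7/8}$ neighbours in $Q_1$ or have a firm neighbour outside $Q_1$. These points are determined by the record, and they are loose. The remaining set $Q_2$ satisfies (a) and (b), and each of its points has fewer than $\tau^{7/8}$ neighbours in it. Its loose points therefore belong to $A$. Every edge has a loose end, so $\ed(Q_2)\le\tau^{7/8}|A|\le4L\tau^{-1/8}$.

\medskip
{\it Step 4: clearing one direction.} Let $i$ be the first index such that at most $4L\tau^{-9/8}$ edges within $Q_2$ are parallel to $e_i$. Record the types of the ends of these edges. Remove these ends from $Q_2$, together with all neighbours of the firm ones among them. The remaining set $Q$ satisfies (a), (b) and (c).

Altogether there are $\exp(O(L\tau^{-9/8}\ln\tau))\le\exp(L\tau^{-11/10})$ records. \eproof

\noindent{\sc proof of proposition \ref{long}:} Fix a class, with its $Q$ and $i$, and put $\eta=L\tau^{-21/20}$. A {\it hole} of a contour $W$ of the class is an even point of $Q\setminus W$. A contour consists of its even points and their neighbours, so within the class it is determined by its holes.

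At most $(\ee L/\eta)^\eta=\exp(o(L/\tau))$ contours of the class have $\eta$ or fewer holes. By Lemma \ref{one}, the probability that $W(h,x)$ is one of them is at most $\exp(-L/(20\tau))\le2^{-\eta}$.

Now suppose that $W=W(h,x)$ belongs to the class and has more than $\eta$ holes. We shift with the map
$$\sigma y=\left\{\begin{array}{ll}y-e_i,&\mbox{if }y_i\ge1,\\ y+e_i,&\mbox{if }y_i=0,\end{array}\right.$$
which sends points to neighbours and edges to edges. If $v\in Q\cap W$ is odd, then $\sigma v\notin Q$ by (c). So $\sigma v$ is loose by (b), and being even it is outside $W$. Thus $v$ is free, and we give it the value $+1$. If $u$ is a hole, then in the same way $u+e_i\in W\setminus Q$. This point is free, and we give it either value $\pm1$. We obtain more than $2^\eta$ functions $h'\in\Omega$.

We claim that each such $h'$ determines $h$. First, an even point $u\in Q$ is a hole if and only if it has a neighbour $v\in Q$ with $h'(v)=-1$. Indeed, such a $v$ is outside $W$, and since it is odd, $u$ is outside $W$ too. Conversely, a hole $u$ is the outer end of the boundary edge joining it to $u+e_i$. By (\ref{witness}) it has a neighbour $v\notin W$ with $h'(v)=h(v)=-1$. This $v$ is firm, so it lies in $Q$ by (b).

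Thus $h'$ determines $W$. Outside $W$ we have $h=h'$. For $y\in W$, we have $h(y)=h'(y+e_i)+1$ if $y+e_i\in W$, and $h(y)=1$ otherwise. This proves the claim, so the present case also has probability at most $2^{-\eta}$.

Summing over the classes gives the bound $2^{1-\eta}\exp(L\tau^{-11/10})\le\ee^{-L/\tau^2}$. \eproof

\subsection{Proof of Theorem \ref{local}}

An {\it island} of $h$ is a component of $\{y\in\Delta:h(y)\ne0\}$. The sign of $h$ is constant on an island, and $h$ vanishes at the adjacent points outside it. We may therefore put $0$ at its even points and arbitrary values $\pm1$ at its odd points, and remain in $\Omega$. If the old values are prescribed, the new function determines the old one. So, for distinct sets $C_1,\dots,C_r$ with $t$ odd points in all,
\begin{equation}\label{reset}
\Prob\big(C_1,\dots,C_r\mbox{ are islands and $h$ has prescribed values on them}\big)\le2^{-t}.
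\end{equation}

For $x\in X_j$, let $B\subseteq\Delta$ be the ball of radius $j$ about $x$, and put $g(y)=j+1-{\rm dist}(x,y)$. This has the parity of $h(y)$, and $B$ has exactly $\nu_j(x)$ odd points. Note that $\tau\le\nu_j(x)\le(3\tau)^j$. We say that $h$ has a positive (negative) {\it spike} at $x$ if $B$ is an island on which $h=g$ (respectively $h=-g$). The main step is the estimate
\begin{equation}\label{nospike}
\Prob\big(h(x)\ge j+1\mbox{ and there is no spike at }x\big)\le\ee^{-\sqrt\tau}\,2^{-\nu_j(x)}.
\end{equation}

Suppose $h(x)\ge j+1$, and let $C$ be the island of $x$. Then $h\ge g$ and $B\subseteq C\subseteq W(h,x)$. Put $K=j+3$. By Proposition \ref{long}, the case $|\partial W(h,x)|\ge\tau^K$ has probability at most
$$2\tau^2\exp(-\tau^{j+1})\le\ee^{-\tau}2^{-\nu_j(x)}.$$
In the remaining case $|C|\le\tau^K$, by (\ref{iso}). Let
$$Y=\{y\in C:h(y)>\max(g(y),1)\},$$
so that $h=\max(g,1)$ on $C\setminus Y$. A point of $C\setminus(B\cup Y)$ has height $1$. It has a neighbour in $C$, at which $h=2$ and $g\le1$. Hence $C=B\cup Y\cup N(Y)$. So $Y$ and the values on $Y$ determine $C$ and the values on $C$, and $Y=\emptyset$ means a spike.

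Let $|Y|=t\ge1$. As $C$ is connected, $Y$ can be listed so that each point is within distance $3$ of $B$ or of an earlier point. The values of $h$ on $C$ are at most $|C|$. So there are at most $(27\tau^{2K+3})^t$ possibilities for $Y$ with its values.

We next show that $C\setminus B$ has many odd points. A point at distance $r$ from $x$ has at most $r$ neighbours closer to $x$, and hence at least $\tau-r$ further away. Let $Y_r$ be the part of $Y$ at distance $r$ from $x$. If $r\le j$ and $y\in Y_r$, then $h(y)\ge g(y)+2$ by parity. Each neighbour $z$ of $y$ further from $x$ then has $h(z)\ge g(z)+2\ge2$, so $z\in Y_{r+1}$. Counting edges gives $(\tau-r)|Y_r|\le(r+1)|Y_{r+1}|$. Thus $|Y_0|\le\dots\le|Y_{j+1}|$, and
$$|Y\setminus B|\ge t/(j+2).$$
Each point of $Y\setminus B$ has at least $\tau-j-1\ge\tau/2$ neighbours in $C\setminus B$. By (\ref{iso}),
$$\frac\tau4\,|Y\setminus B|\le\ed(C\setminus B)\le|C\setminus B|\,K\ln\tau.$$
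The even points of $C\setminus B$ belong to $Y$. So the number of its odd points is at least
$$\Big(\frac\tau{4K\ln\tau}-1\Big)|Y\setminus B|\ge t\,\tau^{2/3}.$$
By (\ref{reset}), the case $|C|\le\tau^K$, $Y\ne\emptyset$ has probability at most
$$2^{-\nu_j(x)}\sum_{t\ge1}\big(27\tau^{2K+3}\,2^{-\tau^{2/3}}\big)^t.$$
This proves (\ref{nospike}). Together with (\ref{reset}) for the spike itself, it gives the upper bound in the theorem. With $j=1$ and the symmetry $h\mapsto-h$, we get in particular
\begin{equation}\label{even}
\Prob(h(y)\ne0)\le3\cdot2^{-\tau}\qquad\mbox{for every even $y$ with $|y|\le n+1$.}
\end{equation}

For the lower bound, fix $r\ge1$ and take $x^1,\dots,x^r\in X_j$ at mutual distances greater than $2j+1$, each with a sign. By (\ref{even}), with probability at least $1-3r(3\tau)^{j+1}2^{-\tau}$ the function $h$ vanishes at all even points within distance $j+1$ of some $x^l$. In that case we may overwrite $h$ on the $r$ balls of radius $j$ with spikes of the given signs. This forgets only the values $\pm1$ at the odd points of the balls. Hence, for large $\tau$,
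\begin{equation}\label{lower}
\Prob\big(\mbox{spikes of the given signs at }x^1,\dots,x^r\big)\ge\big(1-\ee^{-\sqrt\tau}\big)\prod_{l=1}^r2^{-\nu_j(x^l)}.
\end{equation}
The case $r=1$ completes the proof. \eproof

\subsection{Proof of Theorem \ref{global}}

By Theorem \ref{height}, $\beta\ge j$ if and only if $\max_\Delta|h|\ge j+1$. Since $h$ changes by one along edges and vanishes where $|x|=n+1$, this happens if and only if $|h(x)|=j+1$ for some $x\in\Delta$. Such an $x$ lies in $X_j$. Let $J$ be the number of spikes, of either sign, at points of $X_j$. By (\ref{nospike}),
\begin{equation}\label{compare}
0\le\Prob(J=0)-\Prob(\beta<j)\le\ee^{-\sqrt\tau}\lambda_j.
\end{equation}

Different spikes occupy different islands. So (\ref{reset}) bounds the $r$th factorial moment of $J$ by $\lambda_j^r$. In the expansion of $\lambda_j^r$, the tuples with two points at distance at most $2j+1$ contribute at most $r^2(3\tau)^{2j+1}2^{1-\tau}\lambda_j^{r-1}$. With (\ref{lower}) we get, for each fixed $r$,
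$$(1-o(1))\lambda_j^r-o(1)\lambda_j^{r-1}\le\Ex\big[J(J-1)\cdots(J-r+1)\big]\le\lambda_j^r.$$

To prove uniformity in $n$, it suffices to treat sequences $(n,\tau)$ with $\tau\to\infty$ along which $\lambda_j$ has a limit $\lambda\in[0,\infty]$. If $\lambda<\infty$, the factorial moments show that $J$ converges in law to a Poisson variable of mean $\lambda$, and (\ref{compare}) gives $\Prob(\beta<j)\to\ee^{-\lambda}$. If $\lambda=\infty$, then $\Ex J\sim\lambda_j$ and ${\rm Var}\,J=o(\lambda_j^2)$. Chebyshev's inequality gives $\Prob(\beta<j)\le\Prob(J=0)\to0$. \eproof

\subsection{Proof of Theorem \ref{count}}

The number of odd points of $\Delta$ is $M$. Exactly $2^M$ height functions vanish on $X_1$, so $\Prob(h=0\mbox{ on }X_1)=2^M/|\Omega|$. Put $w_x=2^{1-\nu_1(x)}\le2^{1-\tau}$, so that $\lambda_1=\sum_{x\in X_1}w_x$.

We use the FKG inequality \cite{FKG}: if a probability $\mu$ on a finite distributive lattice satisfies $\mu(f\vee f')\mu(f\wedge f')\ge\mu(f)\mu(f')$, then decreasing events are positively correlated.

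It applies to the law of $|h|$ on $\Delta$. This observation goes back to \cite{BHM} (see also \cite{DHLRR}), and we recall the reason. The possible functions $|h|$ form a lattice under pointwise maximum and minimum. Each has probability proportional to $2^{\kappa(T)}$, where $T$ is the set of points of $X_1$ at which it is nonzero, and $\kappa(T)$ is the number of components of the union of $T$ with the odd points of $\Delta$. Adding a point $u$ to $T$ changes $\kappa$ by one minus the number of components that contain a neighbour of $u$. This change is nondecreasing in $T$. So $\kappa$ is supermodular, which is the required condition. By Theorem \ref{local},
$$\frac{2^M}{|\Omega|}\ge\prod_{x\in X_1}\Prob(h(x)=0)=\exp\Big(-\big(1+O(\ee^{-\sqrt\tau})\big)\lambda_1\Big).$$

For the opposite bound, call $T\subseteq X_1$ {\it sparse} if no two of its points are at distance $2$. For sparse $T$, there are $2^M\prod_{x\in T}w_x$ height functions equal to $\pm2$ on $T$ and to $0$ on $X_1\setminus T$. Choose a random $T$ by including each $x\in X_1$ independently with probability $w_x/(1+w_x)$. The FKG inequality for this product measure gives
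$$\frac{|\Omega|}{2^M}\ge\Pr(T\mbox{ is sparse})\prod_{x\in X_1}(1+w_x)\ge\prod_{\substack{\{x,y\}\subseteq X_1\\ {\rm dist}(x,y)=2}}(1-w_xw_y)\prod_{x\in X_1}(1+w_x).$$
The logarithm of the right side is $\big(1-O(\tau^22^{-\tau})\big)\lambda_1$. \eproof

\end{document}
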